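\documentclass[12pt]{amsart}
\usepackage{amsthm,amssymb}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\RZ}{\mathcal R}
\newcommand{\PW}{\mathcal P}
\newcommand{\V}{\mathcal V}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Pf}{Pf}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Real zero polynomials with determinantal powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

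\begin{abstract}
Netzer and Thom showed that almost no real zero polynomial has a monic hermitian determinantal representation, whereas every quadratic one has a power with such a representation. We prove that the first statement breaks down as soon as powers are allowed. In every degree and in every number of variables, a nonempty \emph{open} set of real zero polynomials has a power with a determinantal representation. The proof is constructive, and rests on a hermitian substitute for the Backelin--Herzog method of linearizing sums. We then determine all pairs of degree and dimension for which every real zero polynomial has a determinantal power, by settling the remaining case of cubics in four variables. Finally we show that for fixed degree $d\geq 3$, the proportion of real zero polynomials in $n$ variables with a determinantal power is $\exp(-\Theta(n^d\log n))$.
\end{abstract}

\maketitle

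\tableofcontents

\section{Introduction}

A polynomial $p\in\R[x_1,\ldots,x_n]$ with $p(0)=1$ is a \textit{real zero polynomial} if $p_a(t):=p(ta)$ has only real roots, for each $a\in\R^n$. A \textit{determinantal representation} of $p$ is an identity
$$p=\det(I+x_1M_1+\cdots+x_nM_n)$$
with hermitian matrices $M_i$ of some common size. Only real zero polynomials admit one. It exhibits the rigidly convex set
$$S(p)=\{a\in\R^n\mid p_a \text{ has no root in } [0,1)\}$$
as a spectrahedron, and so does a representation of any power $p^r$, $r\geq1$. When the latter exists, we say that $p$ has a \textit{determinantal power}.

We write $\V_{n,d}$ for the affine space of real polynomials in $n$ variables with $\deg p\leq d$ and $p(0)=1$. Inside it we have the sets
$$\PW_{n,d}\subseteq\RZ_{n,d}\subseteq\V_{n,d}$$
of polynomials with a determinantal power and of real zero polynomials. The homogenization of $p\in\V_{n,d}$ is $\hat p=x_0^d\,p(x/x_0)$. Throughout we put $D=\binom{n+d}{d}$, so that $\dim\V_{n,d}=D-1$.

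For $n\leq 2$ no powers are needed, by the theorem of Helton and Vinnikov \cite{hv}. We will use it in the homogeneous form from \cite{lpr}.

\begin{theorem*}[Helton--Vinnikov]
Let $h\in\R[y,x_1,x_2]$ be a form of degree $d$, monic in $y$, such that $h(y,a)$ has only real roots for all $a\in\R^2$. Then $h=\det(yI-x_1B_1-x_2B_2)$ for some real symmetric matrices $B_1,B_2$ of size $d$.
\end{theorem*}

In more variables the picture is different. Br\"and\'en \cite{br} found a real zero polynomial without a determinantal power. Netzer and Thom \cite{nt} proved that a determinantal representation can always be reduced to size $nd$. They concluded that the representable polynomials form a lower dimensional subset of $\RZ_{n,d}$, once $d\geq 4$ and $n$ is large, or $n\geq 3$ and $d$ is large. They also showed that powers can make a great difference: \textit{every} quadratic real zero polynomial has a determinantal power, coming from a Clifford algebra. Their count of parameters gives no information on $\PW_{n,d}$, because the exponent is unrestricted. So their two results leave a basic question open. Are determinantal powers exceptional too, apart from the quadratic case, or does a substantial part of all real zero polynomials have one?

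Later work has mostly produced obstructions. A determinantal power forces certain polynomials to be sums of squares \cite{npt,kpv}. This condition can fail for $n\geq 3$, $d\geq 4$ \cite{sa}, and for $n\geq5$, $d=3$ \cite{bksss}. On the positive side, cubics with $n=3$ are determinantal \cite{bk}. For cubics with $n=4$, Netzer \cite{ne} recently proved that $S(p)$ is a spectrahedron and represented the squares of certain singular ones, and Cao and Wang \cite{cw} showed that the sums of squares obstruction vanishes.

The general existence theorems that we know of all give something up. Backelin, Herzog and Sanders \cite{bhs} write a power of any form as a determinant, but their matrices are not hermitian. Kummer \cite{ku2} and Kummer and Netzer \cite{kn} obtain hermitian matrices for strictly hyperbolic forms, but allow additional factors in the determinant. The same is true for the open set of cubics treated in \cite[Remark 2.3 and Corollary 2.10]{ne}. In general not even additional factors suffice to describe $S(p)$, according to \cite{oa}. To our knowledge, it was not known for any $d\geq 3$ and large $n$ whether $\PW_{n,d}$ has an interior point.

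We answer the above question as follows. Among the $p\in\RZ_{n,d}$ for which $S(p)$ contains the unit ball, let $\theta_{n,d}$ be the proportion, by volume, of those with a determinantal power.

\begin{theorem*}
Let $n,d\geq 1$.
\begin{itemize}
\item[(i)] The set $\PW_{n,d}$ has nonempty interior in $\V_{n,d}$, and $\theta_{n,d}>0$.
\item[(ii)] We have $\PW_{n,d}=\RZ_{n,d}$ if $n\leq 2$, if $d\leq 2$, or if $d=3$ and $n\leq 4$. In all other cases $\theta_{n,d}<1$.
\item[(iii)] For each $d\geq 3$ there are $c,C>0$ such that for all $n\geq2$
$$c\,n^{-3d^2}\leq\theta_{n,d}^{1/D}\leq C\left(\frac{\log n}{n}\right)^{1/4}.$$
\end{itemize}
\end{theorem*}

Part (i) is the main result. The method of \cite{bhs} linearizes a sum of forms by using matrices that commute up to a $d$-th root of unity. For $d\geq3$ this destroys the hermitian structure. In Section \ref{unitary} we work instead with pencils $Z$ whose values on the unit sphere are unitary, and we solve the equation $Z^d+(Z^*)^d=2gI$ for every sufficiently small form $g$ of degree $d$ (Theorem \ref{universal}). Sums are handled by a matrix that comes from the theory of quantum walks in a magnetic field. In Section \ref{open} we turn these pencils into determinantal representations for the powers of all polynomials near a product of concentric spheres (Theorem \ref{main}).

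In Section \ref{all} we prove that the square of every real zero cubic in four variables is determinantal (Theorem \ref{cubic}). Together with versions of the known obstructions that are stable under perturbation, this gives (ii). The estimates in (iii) are proved in Section \ref{volume}.

\section{Unitary pencils}\label{unitary}

We fix $d\geq1$. For a form $g$ on $\R^m$ we write $\|g\|_\infty$ for the maximum of $|g|$ on the unit sphere. Binary forms are regarded as functions on $\C=\R^2$, that is, as homogeneous polynomials in $z$ and $\bar z$.

\begin{definition}
A \textit{unitary pencil} on $\R^m$ is an expression $Z=x_1Z_1+\cdots+x_mZ_m$ with square complex matrices $Z_i$, such that
$$Z(a)^*Z(a)=\|a\|^2I\quad\text{for all } a\in\R^m.$$
It \textit{represents} a real form $g$ of degree $d$ if $\Re\zeta^d=g(a)$ for all $a\in\R^m$ and all eigenvalues $\zeta$ of $Z(a)$.
\end{definition}

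Each value $Z(a)$ is normal, with eigenvalues of modulus $\|a\|$. So $Z$ represents $g$ if and only if $Z^d+(Z^*)^d=2gI$.

Unitary pencils can be substituted into one another. Let $Z^{(1)},\ldots,Z^{(k)}$ be unitary pencils on $\R^m$, and let
$$F(z_1,\ldots,z_k)=\sum_j(z_jA_j+\bar z_jB_j)$$
be a real linear map from $\C^k$ to square matrices. Put $\widetilde Z_j=I\otimes\cdots\otimes Z^{(j)}\otimes\cdots\otimes I$, with $Z^{(j)}$ in the $j$-th of $k$ positions, and
$$F[Z^{(1)},\ldots,Z^{(k)}]:=\sum_j\left(A_j\otimes\widetilde Z_j+B_j\otimes\widetilde Z_j^*\right).$$
This is again linear in the real variables $x_1,\ldots,x_m$. Diagonalizing each $Z^{(j)}(a)$ by a unitary matrix gives the following observation.

\begin{lemma}\label{subst}
The value of $F[Z^{(1)},\ldots,Z^{(k)}]$ at $a\in\R^m$ is unitarily equivalent to the direct sum of the matrices $F(\zeta_1,\ldots,\zeta_k)$, where each $\zeta_j$ runs through the eigenvalues of $Z^{(j)}(a)$, with multiplicities.
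\end{lemma}

We start with two variables. The factorization in the next proof is the classical one for paraunitary matrix polynomials, as used for instance in quantum signal processing \cite{ha}.

\begin{lemma}\label{binary}
Every real binary form $f$ of degree $d$ with $\|f\|_\infty\leq1$ is represented by a unitary pencil of size $2d$.
\end{lemma}

\begin{proof}
The binary form $|z|^{2d}-f^2$ is nonnegative, so it equals $|k|^2$ for a complex binary form $k$ of degree $d$. The matrix
$$F=\begin{pmatrix}f&-\bar k\\k&f\end{pmatrix}$$
satisfies $F^*F=|z|^{2d}I$ and has eigenvalues $f\pm i|k|$.

We claim that any matrix $F=\sum_{j=0}^dF_jz^j\bar z^{d-j}$ with $F^*F=|z|^{2d}I$ is a product $L_1\cdots L_d$ of unitary pencils on $\C$. This is clear for $d=1$. For $d\geq2$, the coefficient of $z^{2d}$ in $F^*F$ gives $F_0^*F_d=0$. Let $\Pi$ be the orthogonal projection onto the range of $F_d$, and let $L_1=z\Pi+\bar z(I-\Pi)$. This is a unitary pencil. Since $\Pi F_0=0$ and $(I-\Pi)F_d=0$, neither $\bar z^{d+1}$ nor $z^{d+1}$ occurs in $L_1^*F$. Hence $L_1^*F=|z|^2F'$ with $F'$ of degree $d-1$. Then $F=L_1F'$ and $F'^*F'=|z|^{2d-2}I$, and the claim follows by induction.

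Let $Z$ be the block matrix with $L_j$ in position $(j,j+1)$, indices taken modulo $d$, and zeros elsewhere. It is a unitary pencil of size $2d$. The matrix $Z^d$ is block diagonal, and its blocks are the cyclic rearrangements of $L_1\cdots L_d$. These have the same eigenvalues as $F$.
\end{proof}

\begin{corollary}\label{convert}
Let $f$ be as in Lemma \ref{binary}, let $g$ be a form of degree $d$ on $\R^m$, and let $Z$ be a unitary pencil of size $N$ on $\R^m$. Assume $f(\zeta)=g(a)$ for all $a$ and all eigenvalues $\zeta$ of $Z(a)$. Then $g$ is represented by a unitary pencil of size $2dN$.
\end{corollary}

\begin{proof}
Substitute $Z$ into a pencil representing $f$, and apply Lemma \ref{subst}.
\end{proof}

Call a form on $\R^m$ \textit{zonal} if it is invariant under all orthogonal maps that fix some given unit vector.

\begin{lemma}\label{zonal}
Let $m\geq2$. Every zonal form $g$ of degree $d$ on $\R^m$ with $\|g\|_\infty\leq1$ is represented by a unitary pencil of size $2d\cdot2^{\lfloor m/2\rfloor}$.
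\end{lemma}

\begin{proof}
Let $u$ be the fixed unit vector, choose a unit vector $v\perp u$, and put $f(s+it)=g(su+tv)$. For $a=su+a'$ with $a'\perp u$ we have $g(a)=f(s\pm i\|a'\|)$. The Clifford algebra provides a hermitian pencil $\Gamma$ of size $2^{\lfloor m/2\rfloor}$ with $\Gamma(a)^2=\|a\|^2I$, see \cite[Section 4]{nt}. Then $Z(a)=sI+i\Gamma(a')$ is a unitary pencil with eigenvalues among $s\pm i\|a'\|$, and Corollary \ref{convert} applies.
\end{proof}

The crucial step is to add two represented forms. The matrix $F$ in the next lemma is modelled on a two-dimensional quantum walk with magnetic flux $2\pi/d$, see \cite{cfgw}. The identity \eqref{chambers} is an analogue of Chambers' formula for the Harper operator \cite{ch}, and rests on the same kind of symmetry.

\begin{lemma}\label{walk}
There are a real linear map $F\colon\C^2\to{\rm M}_{2d}(\C)$ and a real binary form $f$ of degree $d$ with $\|f\|_\infty\leq1$ that have the following property. If $|z|=|w|$, then $F(z,w)^*F(z,w)=|z|^2I$, and every eigenvalue $\zeta$ of $F(z,w)$ satisfies
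$$f(\zeta)=2\cdot8^{-d}\left(\Re z^d+\Re w^d\right).$$
\end{lemma}

\begin{proof}
Put $\omega=e^{2\pi i/d}$. Let $U,V$ be the clock and shift matrices of size $d$. They are unitary, each has every $d$-th root of unity as a simple eigenvalue, and $UV=\omega VU$. With indeterminates $z,z',w,w'$ define
$$W=\frac1{\sqrt2}\begin{pmatrix}U&V\\-\omega V^{-1}&U^{-1}\end{pmatrix},\qquad Q=\begin{pmatrix}zI&-w'I\\wI&z'I\end{pmatrix}.$$
The relation $VU^{-1}=\omega U^{-1}V$ shows that $W$ is unitary. We have
\begin{equation}\label{wq}
WQ=\frac1{\sqrt2}\begin{pmatrix}zU+wV&z'V-w'U\\wU^{-1}-\omega zV^{-1}&z'U^{-1}+\omega w'V^{-1}\end{pmatrix}.
\end{equation}
We claim that $\chi:=\det(I-WQ)$ has the form
\begin{equation}\label{chambers}
\chi=R(zz',ww')-2^{-d/2}\left(z^d+z'^d+w^d+w'^d\right),
\end{equation}
with a polynomial $R$ of degree at most $d$.

First, $\chi$ is invariant under $(z,z')\mapsto(\omega z,\bar\omega z')$. Indeed, this substitution has the same effect on \eqref{wq} as replacing $U$ by $\omega U$, then multiplying the upper right block by $\bar\omega$ and the lower left block by $\omega$. Both operations are conjugations, the first one because $V^{-1}UV=\omega U$. In the same way, replacing $V$ by $\omega V=UVU^{-1}$ shows that $\chi$ is invariant under $(w,w')\mapsto(\omega w,\bar\omega w')$.

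Second, $\chi$ is a linear combination of minors of $Q$, by the Cauchy--Binet formula. After reordering the basis, $Q$ is a direct sum of $d$ copies of a $2\times2$ matrix with determinant $\delta=zz'+ww'$. So each nonzero minor of $Q$ equals $\pm\delta^k\mu$, where $\mu$ is a monomial of degree at most $d-k$. We average over the group generated by the two substitutions. As $\delta$ is invariant, only the terms with invariant $\mu$ remain. An invariant monomial of degree at most $d$ is either a monomial in $zz'$ and $ww'$, or one of $z^d,z'^d,w^d,w'^d$, and in the second case $k=0$.

This gives \eqref{chambers}, except for the values of the last four coefficients. The bound on $\deg R$ follows from $\deg\chi\leq2d$. Setting $z'=w=w'=0$ makes \eqref{wq} block triangular, and $\chi$ becomes $\det(I-zU/\sqrt2)=1-2^{-d/2}z^d$. The other three coefficients are found in the same way.

Now specialize to $z'=\bar z$, $w'=\bar w$, and put $F(z,w)=WQ/\sqrt2$. Then $F^*F=\frac12(|z|^2+|w|^2)I$. Let $|\zeta|=|z|=|w|>0$. Dividing all four variables in \eqref{chambers} by $\sqrt2\,\zeta$ yields
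\begin{equation}\label{char}
\zeta^d\det\left(I-\zeta^{-1}F(z,w)\right)=f_0(\zeta)-2^{1-d}\left(\Re z^d+\Re w^d\right),
\end{equation}
where
$$f_0(\zeta)=\zeta^d\,R\left(\frac{\bar\zeta}{2\zeta},\frac{\bar\zeta}{2\zeta}\right)$$
is a complex binary form of degree $d$. The matrix $\zeta^{-1}F(z,w)$ is unitary of size $2d$, so the determinant in \eqref{char} has modulus at most $4^d$. Choosing $z,w$ with $\Re z^d=\Re w^d=0$ shows $|f_0(\zeta)|\leq4^d|\zeta|^d$. By \eqref{char}, the form $f=4^{-d}\Re f_0$ has the desired property.
\end{proof}

\begin{proposition}\label{add}
If two forms $g_1,g_2$ of degree $d$ on $\R^m$ are represented by unitary pencils of sizes $N_1,N_2$, then $2\cdot8^{-d}(g_1+g_2)$ is represented by a unitary pencil of size $4d^2N_1N_2$.
\end{proposition}

\begin{proof}
Substitute the two pencils into the map $F$ of Lemma \ref{walk}. At a point $a$, the eigenvalues of both have modulus $\|a\|$. By Lemma \ref{subst} the result is a unitary pencil of size $2dN_1N_2$, and its eigenvalues at $a$ satisfy $f(\zeta)=2\cdot8^{-d}(g_1(a)+g_2(a))$. Corollary \ref{convert} finishes the proof.
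\end{proof}

\begin{theorem}\label{universal}
For all $n,d\geq1$ there is an integer $r\leq(2^{n+4}d^3)^{2D}$ such that every real form $g$ of degree $d$ on $\R^{n+1}$ with $\|g\|_\infty\leq(2D)^{-3d}$ is represented by a unitary pencil of size $r$.
\end{theorem}

\begin{proof}
Let $\varphi_1,\ldots,\varphi_D$ be an orthonormal basis of the forms of degree $d$, with respect to the invariant probability measure $du$ on the unit sphere. For a unit vector $u$ put $K_u=\frac1D\sum_i\varphi_i(u)\varphi_i$. This does not depend on the basis, so $K_u$ is zonal and $K_u(u)$ is independent of $u$. Integration gives $K_u(u)=1$, and then $\|K_u\|_\infty\leq1$ by the Cauchy--Schwarz inequality.

Let $k$ be minimal with $2^k\geq D+1$. Then $2^k\leq2D$, and so
$$\kappa:=(2\cdot8^{-d})^k\geq D(2D)^{-3d}.$$
The form $g'=g/\kappa$ thus satisfies $\|g'\|_\infty\leq1/D$. The identity $g'=\int Dg'(u)K_u\,du$ places it in the convex hull of the compact set of all $\lambda K_u$ with $|\lambda|\leq1$. By Carath\'eodory's theorem, $g'$ is a sum of $2^k$ zonal forms of norm at most $1$, some of which may be zero.

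Lemma \ref{zonal} represents each summand by a pencil of size $N_0=2d\cdot2^{\lfloor(n+1)/2\rfloor}$. We add them in pairs, using $k$ rounds of Proposition \ref{add}. This gives a pencil that represents $\kappa g'=g$. Its size $r$ satisfies $4d^2r=(4d^2N_0)^{2^k}$.
\end{proof}

\section{An open set of polynomials with determinantal powers}\label{open}

We now pass from unitary pencils to hermitian ones. Here $\|x\|^2=x_1^2+\cdots+x_n^2$, and $r$ is the number from Theorem \ref{universal}.

\begin{theorem}\label{main}
Let $d\geq1$, $s=\lfloor d/2\rfloor$ and $0<c_1<\cdots<c_s$. There is $\eta>0$ such that the following holds for all $n\geq1$. Let
$$p_0=\prod_{j=1}^s\left(1-c_j\|x\|^2\right)\in\V_{n,d}.$$
If $p\in\V_{n,d}$ satisfies $\|\hat p-\hat p_0\|_\infty\leq\eta\,(2D)^{-3d}$, then $p^r$ has a determinantal representation of size $rd$.
\end{theorem}

\begin{proof}
Put $b_j=c_j/(1+c_j)$ and
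$$\Phi(y,t)=y^{d-2s}\prod_{j=1}^s(y^2-b_jt),\qquad\gamma=\Phi(1,1)=\prod_{j=1}^s(1-b_j).$$
Then
\begin{equation}\label{base}
\Phi\left(x_0,\,x_0^2+\|x\|^2\right)=\gamma\,\hat p_0.
\end{equation}
The polynomial $\Phi(y,1)$ has $d$ simple roots in $(-1,1)$. Choose $\varepsilon>0$ such that $\Phi(y,1)-c$ still has $d$ roots in $(-1,1)$ whenever $|c|\leq\varepsilon$, and put $\eta=\varepsilon/\gamma$.

Consider the real ternary form $\Phi(y,|z|^2)-\varepsilon\Re z^d$. It is monic in $y$. For fixed $z\neq0$ all its roots are real, of modulus less than $|z|$. The Helton--Vinnikov theorem gives a real linear map $B$ from $\C$ to the real symmetric matrices of size $d$ with
$$\det(yI-B(z))=\Phi(y,|z|^2)-\varepsilon\Re z^d.$$

By Theorem \ref{universal}, the form $g=(\hat p_0-\hat p)/\eta$ is represented by a unitary pencil $Z$ of size $r$ on $\R^{n+1}$. Let $Y=B[Z]$, a pencil of size $rd$ in $x_0,\ldots,x_n$. By Lemma \ref{subst}, $Y(a)$ is unitarily equivalent to a direct sum of $r$ matrices $B(\zeta)$ with $|\zeta|=\|a\|$ and $\Re\zeta^d=g(a)$. So $Y$ is hermitian, the eigenvalues of $Y(a)$ have modulus less than $\|a\|$ for $a\neq0$, and
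$$\det(yI-Y(a))=\left(\Phi(y,\|a\|^2)-\varepsilon g(a)\right)^r$$
for all $y\in\R$ and $a\in\R^{n+1}$.

We now take $y$ to be the coordinate $a_0$ of $a$ itself. By \eqref{base} we obtain
$$\det(x_0I-Y)=(\gamma\hat p_0-\varepsilon g)^r=\gamma^r\hat p^{\,r}.$$
The coefficient of $x_0$ in $x_0I-Y$ is $T=I-Y(1,0,\ldots,0)$. It is positive definite, with determinant $\gamma^r$. Multiplying by $T^{-1/2}$ on both sides and setting $x_0=1$ gives the representation of $p^r$.
\end{proof}

\begin{corollary}\label{interior}
For all $n,d\geq1$, the set $\PW_{n,d}$ has nonempty interior in $\V_{n,d}$.
\end{corollary}

\begin{remark}
(i) Real symmetric matrices can be obtained by doubling the exponent, see \cite[Lemma 2.14]{nt}.

(ii) By \cite[Theorem 4.3]{nt}, the generalized Clifford algebra of each polynomial in Theorem \ref{main} has a finite dimensional $*$-representation. So these algebras, studied further in \cite{nt2}, have such representations for an open set of parameters.

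(iii) A nonempty open set of real forms is Zariski dense. Hence there are nonsingular hyperbolic hypersurfaces of every degree and dimension whose equation has a definite determinantal power. In the language of \cite{ks}, they carry positive Ulrich sheaves.
\end{remark}

Every polynomial, real zero or not, acquires a determinantal power after enough smoothing.

\begin{corollary}
For $p\in\V_{n,d}$ and $\tau>0$ let $p^{(\tau)}\in\V_{n,d}$ be the polynomial with homogenization $\exp(-\tau\|x\|^2\partial_{x_0}^2)\,\hat p$. Then $p^{(\tau)}\in\PW_{n,d}$ for all large $\tau$.
\end{corollary}

\begin{proof}
As $\tau\to\infty$, the homogenization of $p^{(\tau)}(x/\sqrt\tau)$ converges to $\exp(-\|x\|^2\partial_{x_0}^2)\,x_0^d$. This is a homogenized Hermite polynomial. Its roots are real, simple and symmetric about zero, so it is one of the forms $\hat p_0$ in Theorem \ref{main}.
\end{proof}

\section{When all polynomials have determinantal powers}\label{all}

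We call $p\in\RZ_{n,d}$ \textit{strict} if $\hat p(t,a)$ has $d$ distinct roots for every $a\in\R^n\setminus\{0\}$. Nuij \cite{nu} proved that the strict polynomials form a connected open subset of $\V_{n,d}$, with closure $\RZ_{n,d}$.

Nonsingular complex cubic threefolds are Pfaffians \cite{be}. The next theorem is a definite real version of this fact. For cubics with five real singular points in suitable position it is due to Netzer \cite[Proposition 3.4]{ne}.

\begin{theorem}\label{cubic}
For every $p\in\RZ_{4,3}$, the square $p^2$ has a determinantal representation of size $6$.
\end{theorem}

\begin{proof}
Let $J$ be the standard symplectic matrix of size $6$. Let $\mathcal H$ be the real space of hermitian matrices $X$ for which $JX$ is skew-symmetric. These are the quaternionic hermitian $3\times3$ matrices, and $X\mapsto JX$ identifies $\mathcal H\otimes\C$ with the $15$-dimensional space of complex skew-symmetric matrices. The cubic form $P(X)=\Pf(JX)/\Pf(J)$ is real on $\mathcal H$, and satisfies $P(X)^2=\det X$ and $P(I)=1$.

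Let $\mathcal M\subseteq\RZ_{4,3}$ be the set of all polynomials $P(I+x_1M_1+\cdots+x_4M_4)$ with $M_i\in\mathcal H$. We show that $\mathcal M=\RZ_{4,3}$. The eigenvalues of the $M_i$ are bounded in terms of the coefficients of the polynomial, so $\mathcal M$ is closed. If $T\in\mathcal H$ is positive definite, then $X\mapsto T^{-1/2}XT^{-1/2}$ preserves $\mathcal H$ and divides $P$ by $P(T)>0$. So $p\in\V_{4,3}$ lies in $\mathcal M$ as soon as $\hat p=P\circ L$ for a linear map $L\colon\R^5\to\mathcal H$ with $L(e_0)\succ0$.

The partial derivatives of $P$ are the Pl\"ucker quadrics. They generate the ideal of the cone $G\subseteq\mathcal H\otimes\C$ of matrices of rank at most two, which is the cone over the Grassmannian $G(2,6)$. Its coordinate ring is Gorenstein \cite[Section 7.3]{bh}, with Hilbert series $(1+6t+6t^2+t^3)/(1-t)^9$.

Let $\mathcal U$ be the set of strict $p\in\RZ_{4,3}$ for which $\hat p$ defines a nonsingular complex hypersurface. We prove three claims.

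\textit{The set $\mathcal U$ is connected, and dense in $\RZ_{4,3}$.} If $p$ is strict, then $\hat p$ has no real singular points. Being singular at a given nonreal point of $\mathbb P^4$, and hence at its conjugate, imposes $10$ independent real linear conditions on a real cubic form. The point depends on $8$ real parameters. So $\mathcal U$ arises from the open set of strict polynomials by removing a relatively closed semialgebraic subset of codimension at least two. The claim follows from Nuij's theorem.

\textit{The set $\mathcal M\cap\mathcal U$ is nonempty.} The singular locus of the hypersurface $P=0$ has codimension $6$ in $\mathbb P^{14}$. By Bertini's theorem $P\circ L$ is nonsingular for general $L$, and we can take such an $L$ real with $L(e_0)\succ0$. After normalizing to $L(e_0)=I$, a multiple root of $P(L(t,a))$ with $a\neq 0$ would give $L(t,a)$ a kernel of dimension at least four. Then $L(t,a)\in G$, and $(t,a)$ would be a singular point. So the corresponding polynomial is strict.

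\textit{The set $\mathcal M\cap\mathcal U$ is open.} Let $\hat p=P\circ L$ be nonsingular, with $L(e_0)=I$. Then $L(a)\notin G$ for $a\in\C^5\setminus\{0\}$. So $W=L(\C^5)$ has dimension $5$ and meets $G$ only in $0$. As $\dim(G+W)\leq14$, we can choose $X\notin G+W$, and then $W'=W+\C X$ also meets $G$ only in $0$. Nine linear equations for $W'$ form a regular sequence in the coordinate ring of $G$. Therefore the quotient $S$ of $\C[W']$ by the partial derivatives of $P$ is an Artinian Gorenstein algebra with Hilbert function $1,6,6,1$. In particular the pairing $S_1\times S_2\to S_3$ is perfect. If $\ell\in S_1$ is an equation for $W$ in $W'$, it follows that $\ell S_2=S_3$.

This means that the quadrics $(\partial_\alpha P)\circ L$, $\alpha=1,\ldots,15$, generate all cubic forms in five variables, over $\C$ and hence over $\R$. The derivative of $L\mapsto P\circ L$ in a direction $L'$ is $\sum_\alpha L'_\alpha\cdot(\partial_\alpha P)\circ L$, so it is surjective. Thus $\mathcal M$ contains a neighborhood of $p$.

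We have shown that $\mathcal M\cap\mathcal U$ is nonempty, open and closed in the connected set $\mathcal U$. So the closed set $\mathcal M$ contains $\mathcal U$, and hence $\RZ_{4,3}$.
\end{proof}

For the remaining cases we use the polynomials
$$\Delta_{u,v}p=\partial_up\cdot\partial_vp-p\cdot\partial_u\partial_vp$$
of Kummer, Plaumann and Vinzant \cite{kpv}. We need a version of their obstruction that allows for limits and for matrices of any size.

\begin{lemma}\label{sos}
Let $p$ lie in the closure of $\PW_{n,d}$, and let $u,v\in\R^n$ be such that $p$ has no zero on the half-lines $\R_{\geq0}u$ and $\R_{\geq0}v$. Then $\Delta_{u,v}p$ is a sum of squares.
\end{lemma}

\begin{proof}
For $q\in\V_{n,d}$ put $h_q=x_0^{nd}q(x/x_0)$. Let $q\in\PW_{n,d}$, say $q^k=\det(I+M(x))$ with $M(x)=\sum_ix_iM_i$. By \cite[Theorem 2.4]{nt} we may assume that the size is $ndk$. Then $L=x_0I+M(x)$ has determinant $h_q^k$. Since $M(a)$ is diagonalizable for real $a$, we have $h_q(-M(x),x)=0$. It follows that $h_qL^{-1}$ is a polynomial matrix.

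Fix $\varepsilon>0$, and put $u'=(\varepsilon,u)$ and $v'=(\varepsilon,v)$. The roots of $h_p(t,u)$ and $h_p(t,v)$ are real and nonpositive. So if $q$ is close enough to $p$, then $L(u')$ and $L(v')$ are positive definite. Differentiating $\log|\det L|$ twice gives
$$k\,\Delta_{u',v'}h_q=h_q^2\tr\left(L^{-1}L(u')L^{-1}L(v')\right)=\left\|L(v')^{1/2}(h_qL^{-1})L(u')^{1/2}\right\|_2^2,$$
with the Frobenius norm on the right. Hence $\Delta_{u',v'}h_q$ is a sum of squares. The cone of sums of squares of fixed degree is closed. We let $q\to p$, then $\varepsilon\to0$, and finally set $x_0=1$.
\end{proof}

The first cubic in this dimension violating such a condition was found in \cite{bksss}. The following one can be checked by hand.

\begin{example}\label{excubic}
Put $A=\frac12(y^2+z^2)$, $B=\frac12(x^2+z^2)$, $C=\frac12(x^2+y^2)$ and
$$h=t_1t_2t_3-t_1A-t_2B-t_3C+2xyz.$$
For real $x,y,z$ we have $x^2y^2z^2\leq ABC$, so $xyz=\sqrt{ABC}\cos\phi$ for some $\phi$. Then $h$ is the determinant of a hermitian matrix with diagonal $t_1,t_2,t_3$ and off-diagonal entries $\sqrt C,\sqrt B,\sqrt Ae^{i\phi}$. Therefore
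$$p=h(1+s_1,1+s_2,1,x,y,z)$$
lies in $\RZ_{5,3}$. It has no zeros on the positive $s_1$- and $s_2$-axes. For these two directions $u,v$ we find
$$4\Delta_{u,v}p=4(AB+C-2xyz)=(y^2+z^2)(x^2+z^2)+2(x^2+y^2)-8xyz.$$
Suppose this equals $\sum_jf_j^2$. The monomials $1,z^2,x^4,y^4$ do not occur, so each $f_j$ is a linear combination of $x,y,xy,xz,yz,z^2$. Each $f_j$ vanishes at the four points $(\pm1,\pm1,\pm1)$ with $xyz=1$. Summing over these points shows that $z^2$ does not occur in $f_j$. This is impossible, since $z^4$ occurs in $\Delta_{u,v}p$.
\end{example}

For the next example, the failure of a sums of squares condition was shown in \cite[Proposition 4.9]{sa}. We give a direct argument for the condition that we need.

\begin{example}\label{exquartic}
Put $E=xy+xz+yz$. The specialized V\'amos quartic
$$h=x^2y^2+4(x+y+z+w)(xyz+Ew)$$
is hyperbolic in direction $(1,1,1,1)$, see \cite{ww,ku1}. This means that
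$$p=\tfrac1{65}h(1+x_1,1+x_2,1,1+x_3)$$
lies in $\RZ_{3,4}$. It is positive on the positive $x_3$-axis. Let $u$ be this direction, and suppose that $\Delta_{u,u}p$ is a sum of squares. Write $h=\alpha w^2+\beta w+\gamma$, where $\alpha=4E$. After shifting and homogenizing we get
$$(\partial_wh)^2-h\,\partial_w^2h=\tfrac12(2\alpha w+\beta)^2+\tfrac12(\beta^2-4\alpha\gamma)=\sum_j(a_jw+b_j)^2,$$
with quadratic forms $a_j$ and cubic forms $b_j$ in $x,y,z$. From $\sum_ja_j^2=2\alpha^2$ we see that each $a_j$ vanishes on the real conic $E=0$, so it is a multiple of $\alpha$. Substituting $w=-\beta/2\alpha$ then gives cubic forms $f_j$ with
$$\sum_jf_j^2=\tfrac1{16}(\beta^2-4\alpha\gamma)=T^2-x^2y^2E,\qquad T=(x+y)(x+z)(y+z).$$
On the lines $y=0$, $x=0$ and $x+y=0$, the right hand side is the square of $xz(x+z)$, $yz(y+z)$ and $x^3$, respectively. These split into real linear factors, so the restrictions of $f_j$ are multiples of them. The first two lines give
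$$f_j=\kappa xz(x+z)+\kappa'yz(y+z)+\kappa''xyz+xy\,\ell(x,y)$$
with $\ell$ linear, and the third gives $\kappa'=\kappa$ and $\kappa''=2\kappa$. So we can write $f_j=\kappa_jT+xy\,\ell_j(x,y)$ with linear forms $\ell_j$. Setting $y=0$ shows $\sum_j\kappa_j^2=1$, and thus
$$2T\sum_j\kappa_j\ell_j+xy\sum_j\ell_j^2=-xyE.$$
The coefficient of $z^2$ gives $\sum_j\kappa_j\ell_j=0$. But then only the right hand side depends on $z$, a contradiction.
\end{example}

\begin{theorem}\label{class}
We have $\PW_{n,d}=\RZ_{n,d}$ if and only if $n\leq2$, or $d\leq2$, or $d=3$ and $n\leq4$. In all other cases, both $\PW_{n,d}$ and $\RZ_{n,d}\setminus\PW_{n,d}$ have nonempty interior in $\V_{n,d}$.
\end{theorem}

\begin{proof}
The three positive cases follow from the Helton--Vinnikov theorem, from \cite[Theorem 5.3]{nt} and from Theorem \ref{cubic}. In all other cases $\RZ_{n,d}$ contains the polynomial of Example \ref{excubic} or that of Example \ref{exquartic}. By Lemma \ref{sos} it does not lie in the closure of $\PW_{n,d}$. By Nuij's theorem it is a limit of interior points of $\RZ_{n,d}$. Together with Corollary \ref{interior} this proves the last statement.
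\end{proof}

\section{The proportion of polynomials with determinantal powers}\label{volume}

For $p\in\V_{n,d}$ and $a\in\R^n$ write $p_a(t)=\prod_{i=1}^d(1+\lambda_i(a)t)$. Let $\RZ^1$ be the set of $p\in\RZ_{n,d}$ for which $S(p)$ contains the unit ball. Equivalently, all $\lambda_i(a)$ are real with $|\lambda_i(a)|\leq\|a\|$. The set $\RZ^1$ is compact. The set $\PW^1=\PW_{n,d}\cap\RZ^1$ is a countable union of closed sets, by \cite[Theorem 3.2]{nt}. We put
$$\theta_{n,d}=\vol(\PW^1)/\vol(\RZ^1).$$
Scaling the variables moves any bounded set of real zero polynomials into $\RZ^1$. So Corollary \ref{interior} and Theorem \ref{class} show that $\theta_{n,d}$ is always positive, and that it equals $1$ only in the three listed cases.

From now on we fix $d\geq3$ and assume $n\geq2$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. The following estimate is in the spirit of Blekherman's comparison of nonnegative forms and sums of squares \cite{bl}.

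\begin{theorem}\label{prop}
We have $\;c\,n^{-3d^2}\leq\theta_{n,d}^{1/D}\leq C\,(\log n/n)^{1/4}$.
\end{theorem}

Let $\mathcal F_k$ be the space of forms of degree $k$ on $\R^n$, and $D_k$ its dimension. We identify forms with symmetric tensors, and use the Frobenius inner product, its norm $\|\cdot\|_2$ and the associated volume. This norm is submultiplicative on forms. Let $\mathcal B_k\subseteq\mathcal F_k$ be the unit ball of $\|\cdot\|_\infty$. For $1\leq k\leq d$ and $f\in\mathcal F_k$ we have
\begin{equation}\label{norms}
\|f\|_2\leq Cn^{(k-1)/2}\|f\|_\infty,\qquad\vol(\mathcal B_k)\geq(c\,n^{-1/2})^{D_k}.
\end{equation}
For the first inequality, fix $k-1$ indices of the tensor $f$. By polarization, the resulting vector has length at most $C\|f\|_\infty$. For the second, a union bound over a net of $C^n$ points of the sphere shows that a standard Gaussian element of $\mathcal F_k$ lies in $C\sqrt n\,\mathcal B_k$ with probability at least $\frac12$. Since the Gaussian density is at most $1$, this set has volume at least $\frac12$.

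The Newton sums $\nu_k(a)=\sum_i\lambda_i(a)^k$ of $p$ are forms of degree $k$. For $p\in\RZ^1$ they satisfy $\|\nu_k\|_\infty\leq d$. The main point is that $\nu_d$ correlates only weakly with a random tensor if $p\in\PW^1$. The argument follows the pattern of sums of squares bounds for random tensors, as in \cite{hss}.

\begin{lemma}\label{width}
Let $G\in(\R^n)^{\otimes d}$ have independent standard Gaussian entries. Then
$$\E\sup_{p\in\PW^1}\langle G,\nu_d\rangle\leq Cn^{d-3/4}(\log n)^{1/4}.$$
\end{lemma}

\begin{proof}
Put $\ell=d-1\geq2$. Let $p\in\PW^1$, say $p^k=\det(I+M(x))$ with $M(x)=\sum_ix_iM_i$, and put $\tau=\frac1k\tr$. Then $\nu_j(a)=\tau(M(a)^j)$ for all $j\geq1$. Moreover $\|M_i\|_{\rm op}\leq1$ and $\tau(M_i^2)\leq d$.

For $\alpha\in\{1,\ldots,n\}^\ell$ let $S_\alpha$ be the average of the products of $M_{\alpha_1},\ldots,M_{\alpha_\ell}$ in all orders. It is hermitian, and $\tau(S_\alpha^2)\leq d$. So the matrix $\Gamma=(\tau(S_\alpha S_\beta))_{\alpha,\beta}$ is real and positive semidefinite, with $\tr\Gamma\leq dn^\ell$. Regarded as a tensor of order $2\ell$, its symmetrization is $\nu_{2\ell}$. Also, the entries of the tensor $\nu_d$ are the numbers $\tau(S_\alpha M_i)$.

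Let $G_1,\ldots,G_n\in(\R^n)^{\otimes\ell}$ be the slices of $G$, and put $X=\sum_i(G_i\otimes G_i-I)$, a centered random matrix of size $n^\ell$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\langle G,\nu_d\rangle=\sum_i\tau\Big(\sum_\alpha G_{i,\alpha}S_\alpha M_i\Big)\leq\sqrt{dn}\,\big(n\tr\Gamma+\langle\Gamma,X\rangle\big)^{1/2}.
\end{equation}

For a permutation $\pi$ of the $2\ell$ tensor factors, let $X^\pi$ be the permuted tensor, again read as a matrix of size $n^\ell$. The average of $\langle\Gamma,X^\pi\rangle$ over all $\pi$ is $\langle\nu_{2\ell},X\rangle$. If $\pi$ preserves or interchanges the two groups of $\ell$ factors, then $\langle\Gamma,X^\pi\rangle=\langle\Gamma,X\rangle$. Call all other permutations \textit{mixing}. Since $\Gamma\succeq0$, we have $|\langle\Gamma,X^\pi\rangle|\leq\tr\Gamma\cdot\|X^\pi\|_{\rm op}$. Therefore
\begin{equation}\label{split}
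\langle\Gamma,X\rangle\leq C\|\nu_{2\ell}\|_2\|X\|_2+Cn^\ell\sum_{\pi\text{ mixing}}\|X^\pi\|_{\rm op}.
\end{equation}

The form $\nu_{2\ell}$ is a universal weighted homogeneous polynomial in $\nu_1,\ldots,\nu_d$. As $2\ell>d$, each of its terms has at least two factors. So \eqref{norms} gives $\|\nu_{2\ell}\|_2\leq Cn^{\ell-1}$. By independence of the slices, $\E\|X\|_2\leq Cn^{\ell+1/2}$.

Let $\pi$ be mixing, and let $G_i'$ be independent copies of the $G_i$. With $H_i^\pm=(G_i\pm G_i')/\sqrt2$ we have
$$G_i\otimes G_i-G_i'\otimes G_i'=H_i^+\otimes H_i^-+H_i^-\otimes H_i^+,$$
and the $H_i^\pm$ are again independent standard Gaussian tensors. Jensen's inequality thus yields
$$\E\|X^\pi\|_{\rm op}\leq2\,\E\Big\|\sum_iA_i\otimes B_i\Big\|_{\rm op}.$$
Here $A_i$ and $B_i$ are independent standard Gaussian matrices of formats $n^j\times n^{\ell-j}$ and $n^{\ell-j}\times n^j$, for some $1\leq j\leq\ell-1$.

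We use the following bound \cite[Theorem 4.1.1]{tr}. If $Y$ is a centered Gaussian matrix of format $N\times N$, and $\sigma^2$ is the larger of $\|\E YY^t\|_{\rm op}$ and $\|\E Y^tY\|_{\rm op}$, then $\E\|Y\|_{\rm op}\leq\sigma\sqrt{2\log 2N}$. Conditionally on the $B_i$, our sum has $\sigma^2\leq n^{\ell-1}\sum_i\|B_i\|_{\rm op}^2$. Since $\E\|B_i\|_{\rm op}^2\leq Cn^{\ell-1}$, we obtain
$$\E\|X^\pi\|_{\rm op}\leq Cn^{\ell-1/2}\sqrt{\log n}.$$

So the right hand side of \eqref{split} is bounded by a random variable that does not depend on $p$ and has expectation at most $Cn^{2\ell-1/2}\sqrt{\log n}$. The term $n\tr\Gamma\leq dn^{\ell+1}$ is of smaller order. The lemma now follows from \eqref{cs} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{prop}]
Fix a polynomial $p_0$ as in Theorem \ref{main}, with $c_s<1$. For every unit vector $a$, its numbers $\lambda_i(a)$ are the same $d$ distinct points of $(-1,1)$.

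For the lower bound we use the homogeneous parts of $p$ as coordinates. Then $\RZ^1\subseteq\prod_{k=1}^d2^d\mathcal B_k$. Since $(2D)^{-3d}\geq c\,n^{-3d^2}$, Theorem \ref{main} shows that $\PW^1$ contains $p_0+\prod_{k=1}^dc\,n^{-3d^2}\mathcal B_k$. Hence $\theta_{n,d}\geq(c\,n^{-3d^2})^{D-1}$.

For the upper bound we use $\nu_1,\ldots,\nu_d$ as coordinates. By Newton's identities this change of coordinates is triangular, with constant Jacobian, so it does not affect $\theta_{n,d}$. Simple real roots persist under small perturbations, so $\RZ^1$ contains a translate of $\prod_{k=1}^dc\,\mathcal B_k$. On the other hand
$$\PW^1\subseteq\prod_{k=1}^{d-1}d\,\mathcal B_k\times\mathcal K,$$
where $\mathcal K\subseteq\mathcal F_d$ is the closed convex hull of the forms $\nu_d$ with $p\in\PW^1$. The symmetrization of $G$ is a standard Gaussian element of $\mathcal F_d$. So Urysohn's inequality \cite[Chapter 1]{pi} and Lemma \ref{width} give
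$$\vol(\mathcal K)^{1/D_d}\leq\frac C{D_d}\,\E\sup_{f\in\mathcal K}\langle G,f\rangle\leq Cn^{-3/4}(\log n)^{1/4}.$$
Together with \eqref{norms} we get
$$\theta_{n,d}\leq C^D\,\frac{\vol(\mathcal K)}{\vol(\mathcal B_d)}\leq C^D\left(\frac{\log n}n\right)^{D_d/4}.$$
Since $D_d/D=n/(n+d)$, this proves the claim.
\end{proof}

\begin{remark}
The proof also shows that the radius in Theorem \ref{main} has to decay at least like a power of $n$ when $d\geq3$. We do not know the correct power. Nor do we know the smallest exponent that works on an open set.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bhs} J. Backelin, J. Herzog and H. Sanders, \emph{Matrix factorizations of homogeneous polynomials}, in: Algebra, some current trends (Varna, 1986), Lecture Notes in Math. 1352, Springer, 1988, 1--33.

\bibitem{be} A. Beauville, \emph{Determinantal hypersurfaces}, Michigan Math. J. 48 (2000), 39--64.

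\bibitem{bl} G. Blekherman, \emph{There are significantly more nonnegative polynomials than sums of squares}, Israel J. Math. 153 (2006), 355--380.

\bibitem{bksss} G. Blekherman, M. Kummer, R. Sanyal, K. Shu and S. Sun, \emph{Linear principal minor polynomials: hyperbolic determinantal inequalities and spectral containment}, arXiv:2112.13321.

\bibitem{br} P. Br\"and\'en, \emph{Obstructions to determinantal representability}, Adv. Math. 226 (2011), 1202--1212.

\bibitem{bh} W. Bruns and J. Herzog, \emph{Cohen--Macaulay rings}, Cambridge University Press, 1993.

\bibitem{bk} A. Buckley and T. Ko\v{s}ir, \emph{Determinantal representations of smooth cubic surfaces}, Geom. Dedicata 125 (2007), 115--140.

\bibitem{cw} Q. Cao and J. Wang, \emph{Hyperbolic polynomial certificates: universality, cubic exactness, and a weak--strong separation}, arXiv:2611.20456.

\bibitem{cfgw} C. Cedzich, J. Fillman, T. Geib and A. H. Werner, \emph{Singular continuous Cantor spectrum for magnetic quantum walks}, arXiv:1908.09924.

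\bibitem{ch} W. G. Chambers, \emph{Linear-network model for magnetic breakdown in two dimensions}, Phys. Rev. 140 (1965), A135--A143.

\bibitem{ha} J. Haah, \emph{Product decomposition of periodic functions in quantum signal processing}, Quantum 3 (2019), 190.

\bibitem{hv} J. W. Helton and V. Vinnikov, \emph{Linear matrix inequality representation of sets}, Comm. Pure Appl. Math. 60 (2007), 654--674.

\bibitem{hss} S. B. Hopkins, J. Shi and D. Steurer, \emph{Tensor principal component analysis via sum-of-squares proofs}, Proceedings of COLT 2015.

\bibitem{ku1} M. Kummer, \emph{A note on the hyperbolicity cone of the specialized V\'amos polynomial}, arXiv:1306.4483.

\bibitem{ku2} M. Kummer, \emph{Determinantal representations and B\'ezoutians}, arXiv:1308.5560.

\bibitem{kn} M. Kummer and T. Netzer, \emph{The generalized Lax conjecture for strictly hyperbolic polynomials}, arXiv:2609.24542.

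\bibitem{kpv} M. Kummer, D. Plaumann and C. Vinzant, \emph{Hyperbolic polynomials, interlacers, and sums of squares}, Math. Program. 153 (2015), 223--245.

\bibitem{ks} M. Kummer and E. Shamovich, \emph{Real fibered morphisms and Ulrich sheaves}, J. Algebraic Geom. 29 (2020), 167--198.

\bibitem{lpr} A. S. Lewis, P. A. Parrilo and M. V. Ramana, \emph{The Lax conjecture is true}, Proc. Amer. Math. Soc. 133 (2005), 2495--2499.

\bibitem{ne} T. Netzer, \emph{Clifford realizations of hyperbolic cubics}, arXiv:2609.12957.

\bibitem{npt} T. Netzer, D. Plaumann and A. Thom, \emph{Determinantal representations and the Hermite matrix}, arXiv:1108.4380.

\bibitem{nt} T. Netzer and A. Thom, \emph{Polynomials with and without determinantal representations}, Linear Algebra Appl. 437 (2012), 1579--1595; arXiv:1008.1931. Numbers refer to the arXiv version.

\bibitem{nt2} T. Netzer and A. Thom, \emph{Hyperbolic polynomials and generalized Clifford algebras}, arXiv:1207.3159.

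\bibitem{nu} W. Nuij, \emph{A note on hyperbolic polynomials}, Math. Scand. 23 (1968), 69--72.

\bibitem{oa} OpenAI, \emph{A nonspectrahedral hyperbolicity cone}, preprint, 2026, github.com/openai/math.

\bibitem{pi} G. Pisier, \emph{The volume of convex bodies and Banach space geometry}, Cambridge University Press, 1989.

\bibitem{sa} J. Saunderson, \emph{Certifying polynomial nonnegativity via hyperbolic optimization}, arXiv:1904.00491.

\bibitem{tr} J. A. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn. 8 (2015), 1--230.

\bibitem{ww} D. G. Wagner and Y. Wei, \emph{A criterion for the half-plane property}, Discrete Math. 309 (2009), 1385--1390.

\end{thebibliography}

\end{document}
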